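# Characterizing the Channel Capacity of Federated Learning on Non-IID Data by Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

***Abstract*—Federated learning (FL) on non-iid data can require many communication rounds. Recent work suggests that such a federation behaves like a noisy channel, whose capacity is reached by giving each client the right number of local updates. However, that capacity has remained an analogy. Existing round bounds describe the worst case for a given similarity constant, and do not say how hard a given federation is. In this paper, we prove a coding theorem for every data pattern, i.e., every specification of which clients hold which classes. We associate with the pattern a noise level $\lambda\in[0,1]$, the value of a semidefinite program. For smooth convex losses with condition number $\kappa$, $O((1+\sqrt{\kappa\lambda})\log(1/\epsilon))$ rounds suffice. The solution of the program gives each client's sampling rule, aggregation weight and number of local updates. Conversely, in high dimension and for $\kappa\lambda\gtrsim\log K$, every protocol for $K$ clients needs $\Omega(\sqrt{\kappa\lambda/\log K}\,\log(1/\epsilon))$ rounds, even with unlimited local computation and arbitrary messages of subexponential length. Two federations with identical client-to-global label divergences can differ in capacity by a factor of order $\sqrt K$.**

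***Index Terms*—Federated learning, channel capacity, local updates, maximal correlation, communication complexity.**

## I. Introduction

Federated learning (FL) [2] fits one model to data that stay with many clients. Its main cost is the number of communication rounds, and its main remedy is to let clients perform several local updates per round. How much this remedy achieves depends on how the data are spread. In the usual label-skew benchmarks, for example, each client holds only some of the classes.

Tan, Zhao, Li and Xu [1] proposed to view this process as communication over a noisy channel. They argue that non-iid data limit the capacity of the channel, that client-specific numbers of local updates reach this capacity, and that the same calculation measures what each client contributes. Their algorithm, FedGSNR, speeds up training in experiments. However, Shannon's formula enters their analysis only as an analogy. No operational capacity is defined, no converse is proved, and the convergence bound shows no gain from the chosen local updates.

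Optimization theory does not settle the matter either. It gives $\sqrt\kappa\log(1/\epsilon)$ rounds for unrelated clients, and fewer when the local Hessians are close [3], [5], [6]. These bounds are tight for a worst-case federation, and leave open what is possible for a particular one.

To address this question, we fix the *data pattern* and define its capacity as the best exponential rate, per round, at which any protocol can reduce the optimization error. We show that one computable number determines this capacity up to a factor $O(\sqrt{\log K})$. The mechanism is collective. By convexity, the loss of a class is controlled at the average of the models returned by its holders. Aggregation therefore succeeds whenever these class-wise averages are close to one another, which can happen even though no client resembles the global distribution. A semidefinite program (SDP) measures how close they can be made. Its primal solution yields an algorithm, and its dual solution yields hard losses.

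Our contributions are the following:

- We prove that every data pattern with $\kappa\lambda\gtrsim\log K$ has capacity between $\Omega(1/\sqrt{\kappa\lambda})$ and $O(\sqrt{\log K/(\kappa\lambda)})$, where $\lambda$ is the value of the SDP.
- We give an algorithm, FedCap, that attains the first bound with stochastic local updates whose numbers are read from the SDP.
- For arbitrary client distributions, FedCap needs $O((1+\rho\sqrt\kappa)\log(1/\epsilon))$ rounds, where $\rho$ is the maximal correlation between client and sample. Similarity-based guarantees give $\sqrt{\rho\kappa}$ in place of $\rho\sqrt\kappa$.
- We prove the converse for all randomized protocols, without a span or oracle assumption. For balanced label skew we remove the logarithmic gap.

Section II reviews earlier work, and Section III sets up the model. Section IV states the capacity theorem. Sections V and VI present and analyze FedCap, and Section VII proves the converse. Section VIII treats specific patterns, and Section IX concludes.

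## II. Related Work

### A. Local Updates and Similarity

SCAFFOLD [7] corrects client drift with control variates, and ProxSkip [12] reaches $O(\sqrt\kappa\log(1/\epsilon))$ rounds by local training. GradSkip [13] uses client-specific random numbers of local steps, tuned to local condition numbers. DANE [4] and its successors exploit a second-order dissimilarity $\delta$. The best bound in this line is $O(\sqrt{\delta/\mu}\log(1/\epsilon))$ [5], [6], and recent work treats SCAFFOLD, capped participation and local SGD under such assumptions [8]–[10].

Closest to our upper bound, Lee et al. [11] obtain $\tilde O(\sqrt{\kappa/n})$ rounds when each machine receives $n$ uniform samples of the pooled data. Their analysis relies on this randomness, whereas our pattern is fixed before the losses are chosen. FedCap is assembled from known parts: SVRG steps [14], momentum anchored at a snapshot [15], [16], and geometric epoch lengths [17]. The new ingredients are the aggregation inequality of Lemma 3 and the SDP that tunes it.

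### B. Lower Bounds

Arjevani and Shamir [3] prove multi-round lower bounds under a structural assumption on the algorithm, and ask for bounds without it. The bounds in [11], [18], [19] also use span or oracle models. Among them, [19] is similar in spirit to ours, with a spectral quantity of the network in place of one of the data.

With overlapping data, a client may know almost the whole objective. This places our converse in the number-on-the-forehead model [20]. We use the message-table counting of Babai et al. [21], and an induction over forests modeled on Viola and Wigderson [22].

### C. Spectral and Geometric Tools

Spectral properties of data placement appear in gradient coding [25], where the goal is to tolerate stragglers. Our duality resembles that of the fastest mixing Markov process [23], and the dual value is a dimension-free Helly quantity in the spirit of [24]. We round the dual by random hyperplanes [26], using the Gaussian formula behind the Steiner point of a convex body [27].

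## III. Preliminary

### A. Federated Learning With a Data Pattern

There are $M$ classes. Class $j$ has a sample distribution $P_j$ and a weight $\pi_j>0$, with $\sum_j\pi_j=1$. A class may be a label, a language or any other data source. Client $k\in[K]$ holds a set $S_k\subseteq[M]$, meaning that it can sample from $P_j$ for any $j\in S_k$. The set of holders $H_j=\{k:j\in S_k\}$ is nonempty for every $j$. The *data pattern* $(\pi,S_1,\dots,S_K)$ is public. The goal is to minimize over $w\in\mathbb R^d$

$$F(w)=\sum_j\pi_jf_j(w),\qquad f_j(w)=\mathbb E_{\xi\sim P_j}f(w,\xi).\tag{1}$$

*Assumption 1:* Every $f(\cdot,\xi)$ is convex and $L$-smooth, and $F$ is $\mu$-strongly convex.

No similarity between classes is assumed. We write $\kappa=L/\mu$, $w^*=\arg\min F$ and $F^*=F(w^*)$. Let $D_f(w,v)=f(w)-f(v)-\langle\nabla f(v),w-v\rangle$. Every convex $L$-smooth $f$ satisfies [29, Thm. 2.1.5]

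$$\|\nabla f(w)-\nabla f(v)\|^2\le 2LD_f(w,v).\tag{2}$$

### B. Protocols and Channel Capacity

In each of $R$ rounds, all clients simultaneously send at most $B$ bits each. The message of client $k$ is an arbitrary function of the loss $f$, the distributions $(P_j)_{j\in S_k}$, shared randomness, and all messages of earlier rounds. The server then computes an output $\hat w$ from the messages and the randomness.

Fix any bandwidth $B=B(d)$ with $B(d)/d\to\infty$ and $(\ln B(d))/d\to0$, such as $d\log d$ or $d^{100}$. Fix the scale of the problem by requiring $\|\nabla f_j(0)\|\le\mu$ for all $j$. Any instance meets this requirement after a rescaling $f(w,\xi)\mapsto c^{-2}f(cw,\xi)$.

*Definition 1 (Channel Capacity):* For a given pattern and given $L,\mu$, let

$$\mathrm{err}_R=\limsup_{d\to\infty}\ \inf_{\text{protocols}}\ \sup_{\text{instances}}\frac{\mathbb E[F(\hat w)-F^*]}{\mu},\qquad \mathcal C=\liminf_{R\to\infty}\frac1R\ln\frac1{\mathrm{err}_R}.$$

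Thus $\mathcal C$ is the number of nats of accuracy that one round can deliver.

## IV. The Data Pattern Determines the Channel Capacity

### A. The Noise Level of a Pattern

An *allocation* assigns to each class $j$ a probability vector $a_j\in\mathbb R^K$ supported on $H_j$. It divides the responsibility for that class among its holders. Put

$$p=\sum_j\pi_ja_j,\qquad \Sigma(a)=\sum_j\pi_j(a_j-p)(a_j-p)^T.$$

*Definition 2 (Noise Level):*

$$\lambda=\min_{a,\ \lambda_1,\dots,\lambda_K}\Big\{\sum_k\lambda_k\ :\ \Sigma(a)\preceq\mathrm{diag}(\lambda_1,\dots,\lambda_K)\Big\}.\tag{3}$$

The vectors $a_j-p$ are linear in $a$, so a Schur complement turns (3) into an SDP of size polynomial in $K$ and $M$. We have $\lambda=0$ exactly when some client holds every class.

An allocation defines a joint law: draw $j\sim\pi$ and then $k\sim a_j$. Its maximal correlation $\rho\in[0,1]$ is given by

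$$\rho^2=\sup_u\frac{\mathrm{Var}(\mathbb E[u_k\mid j])}{\mathrm{Var}(u_k)},$$

and is unchanged when the roles of $j$ and $k$ are exchanged [28]. Since the numerator equals $u^T\Sigma(a)u$,

$$\Sigma(a)\preceq\rho^2\,\mathrm{diag}(p),\qquad\text{hence}\qquad\lambda\le\rho^2\le1.\tag{4}$$

*Lemma 1 (Dual Form):* With the maximum taken over unit vectors $u_1,\dots,u_K\in\mathbb R^K$,

$$\lambda=\max_{u}\ \min_{o\in\mathbb R^K}\ \sum_j\pi_j\,\mathrm{dist}^2\big(o,\mathrm{conv}\{u_k:k\in H_j\}\big).\tag{5}$$

*Proof:* For fixed $a$, problem (3) is strictly feasible. By SDP duality its value is $\max\{\langle\Sigma(a),U\rangle:U\succeq0,\ U_{kk}=1\}$. This objective is convex in $a$ and linear in $U$, and both domains are compact and convex. Hence $\min_a$ and $\max_U$ can be exchanged. If $U$ is the Gram matrix of $u_1,\dots,u_K$, then

$$\langle\Sigma(a),U\rangle=\min_o\sum_j\pi_j\Big\|\sum_ka_{jk}u_k-o\Big\|^2.$$

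Minimizing over $a$ gives (5). ■

To interpret (5), suppose that each client has a model $u_k$ of unit norm that is perfect for its own classes. Then $\lambda$ measures how far the best single model can be from being perfect for all classes.

### B. The Capacity Theorem

*Theorem 1:* For every data pattern,

$$\mathcal C\ \ge\ \frac1{6+25\sqrt{\kappa\lambda}}.$$

Moreover, if $\kappa\lambda\ge 36864\ln(4K)$, then

$$\mathcal C\ \le\ 272\sqrt{\frac{\ln(4K)}{\kappa\lambda}}.$$

The constants are not optimized. Theorem 1 follows from the finite-round bounds of Theorems 2 and 3, as shown in Section VII-E.

### C. Optimal Local Updates

Fix an allocation and discard the clients with $p_k=0$. We call real numbers $n_k\ge2$ an *admissible schedule* if

$$\Sigma(a)\preceq4\,\mathrm{diag}(p_k/n_k).\tag{6}$$

Here $n_k$ will be the mean number of local updates of client $k$. The speed of FedCap is governed by $\Lambda=\sum_kp_k/n_k$. By (3), every admissible schedule has $\Lambda\ge\lambda/4$.

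*Lemma 2:* Let $\lambda>0$, and let $(a,\lambda_1,\dots,\lambda_K)$ solve (3). Then

$$n_k=2\max\{1,\ p_k/\lambda_k\}\tag{7}$$

is admissible and has $\Lambda\le\lambda/2$.

*Proof:* If $\lambda_k=0<p_k$, then $a_{jk}=p_k$ for all $j$. Client $k$ would then hold every class, contradicting $\lambda>0$. So (7) is well defined.

Split any $u\in\mathbb R^K$ as $u'+u''$, where $u'$ keeps the coordinates with $\lambda_k\le p_k$. Apply (3) to $u'$ and (4) to $u''$:

$$u^T\Sigma u\le2u'^T\Sigma u'+2u''^T\Sigma u''\le2\sum_k\min\{\lambda_k,p_k\}u_k^2.$$

Both claims follow from $p_k/n_k=\frac12\min\{\lambda_k,p_k\}$. ■

If $\lambda=0$, we allocate everything to a client that holds all classes. Every schedule is then admissible, and $\Lambda$ can be made arbitrarily small.

## V. FedCap: Proposed Algorithm for Approaching the Capacity

Client $k$ samples class $j$ with probability $\pi_ja_{jk}/p_k$ and then draws $\xi\sim P_j$. Call the resulting law $Q_k$, and let $F_k=\mathbb E_{Q_k}f(\cdot,\xi)$. Then

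$$p_kF_k=\sum_j\pi_ja_{jk}f_j,\qquad F=\sum_kp_kF_k.$$

**Algorithm 1** FedCap

**Input:** initial model $x_0$, allocation $a$, admissible schedule $(n_k)$, number of iterations $T$. Set $z_0=x_0$ and $\eta=1/(36L)$.

**For** $r=0,\dots,T-1$:

1. **Clients:** send $g_k=\nabla F_k(x_r)$, or an unbiased estimate of it.
2. **Server:** set $\tau_r=2/(r+4)$. Broadcast $g=\sum_kp_kg_k$ and $y=(1-\tau_r)x_r+\tau_rz_r$.
3. **Each client $k$ in parallel:** draw $E_k\in\{1,2,\dots\}$ from the geometric law with mean $n_k$. Starting at $w=y$, repeat $E_k$ times, with a fresh $\xi\sim Q_k$,
$$w\leftarrow w-\eta\big(\nabla f(w,\xi)-\nabla f(x_r,\xi)+g\big).$$
Send the result $w_k$.
4. **Server:** form
$$\bar w=\sum_kp_kw_k,\qquad\tilde w=\frac1\Lambda\sum_k\frac{p_k}{n_k}w_k.$$
Set $x_{r+1}=\bar w$ and $z_{r+1}=z_r+(\tilde w-y)/\tau_r$.

**Output:** $x_T$.

Each iteration takes two rounds, and each client sends one vector per round. The server uses two different averages, one for the model and one for the momentum. This allows the $n_k$ to differ arbitrarily, subject to (6).

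## VI. Convergence Analysis

Write $D_k=D_{F_k}$. The first lemma is the only place where the pattern enters.

*Lemma 3 (Aggregation):* Let the schedule be admissible. For any points $x,w_1,\dots,w_K$, define $\bar w$ and $\tilde w$ as in Algorithm 1, and let $V=\sum_k\frac{p_k}{n_k}\|w_k-\tilde w\|^2$. Then

$$D_F(\bar w,x)\le\sum_kp_kD_k(w_k,x)+\frac29\sum_kp_kD_k(x,w_k)+18LV.$$

*Proof:* Put

$$A_1=\sum_kp_kD_k(w_k,\bar w),\qquad A_2=\sum_kp_kD_k(x,w_k),\qquad h_j=\nabla f_j(\bar w)-\nabla f_j(x).$$

The three-point identity for $D_k$ gives

$$\sum_kp_kD_k(w_k,x)=A_1+D_F(\bar w,x)+A_3,\tag{8}$$

where

$$A_3=\sum_kp_k\langle\nabla F_k(\bar w)-\nabla F_k(x),w_k-\bar w\rangle=\sum_j\pi_j\Big\langle h_j,\sum_k(a_{jk}-p_k)(w_k-\tilde w)\Big\rangle.$$

Applying (6) to each coordinate,

$$\sum_j\pi_j\Big\|\sum_k(a_{jk}-p_k)(w_k-\tilde w)\Big\|^2\le4V.$$

For every $k$, inserting $\nabla f_j(w_k)$ and using (2) gives

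$$\|h_j\|^2\le4L\big(D_{f_j}(w_k,\bar w)+D_{f_j}(x,w_k)\big).$$

Averaging with weights $\pi_ja_{jk}$ yields $\sum_j\pi_j\|h_j\|^2\le4L(A_1+A_2)$. By the Cauchy–Schwarz inequality,

$$|A_3|\le4\sqrt{LV(A_1+A_2)}\le\tfrac29(A_1+A_2)+18LV.$$

Substitute this into (8) and use $A_1\ge0$. ■

Now fix an iteration, drop its index, and condition on $x$, $z$ and $g$. Define

$$G_k(w)=F(x)+\langle g,w-x\rangle+D_k(w,x),$$

$$u=(1-\tau)x+\tau w^*,\qquad U_k=(1-\tau)G_k(x)+\tau G_k(w^*).$$

The function $G_k$ is convex and $L$-smooth, and its Bregman divergence is $D_k$.

*Lemma 4 (Local Updates):*

$$\mathbb E\Big[G_k(w_k)+\frac29D_k(x,w_k)\Big]\le U_k+\frac{18L}{n_k}\big(\|y-u\|^2-\mathbb E\|w_k-u\|^2\big).$$

*Proof:* Consider one update $w^+=w-\eta v$. The direction $v$ has mean $m=\nabla G_k(w)$. By (2), its variance $s^2$ is at most $2LD_k(x,w)$. Smoothness, expansion of the square, and convexity give, respectively,

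$$\mathbb EG_k(w^+)\le G_k(w)-\tfrac\eta2\|m\|^2+\tfrac\eta2s^2,$$

$$\langle m,w-u\rangle=\tfrac1{2\eta}\big(\|w-u\|^2-\mathbb E\|w^+-u\|^2\big)+\tfrac\eta2(\|m\|^2+s^2),$$

$$G_k(w)\le U_k+\langle m,w-u\rangle-(1-\tau)D_k(x,w).$$

Since $\tau\le1/2$, we have $1-\tau-2\eta L\ge4/9$. Combining the three relations,

$$\mathbb EG_k(w^+)+\tfrac49D_k(x,w)\le U_k+18L\big(\|w-u\|^2-\mathbb E\|w^+-u\|^2\big).\tag{9}$$

Let $w^{(i)}$ be the iterate after $i$ updates, and let $d_i=\mathbb E\|w^{(i)}-u\|^2$. As $G_k$ has an affine minorant, (9) gives $d_{i+1}\le d_i+c+c\sqrt{d_{i+1}}$ for some constant $c$. Hence $d_i=O(i^2)$, and the series below converge.

Average (9) over the updates $i=1,2,\dots$ with weights $\omega_i=\Pr(E_k=i)$. Geometric weights satisfy

$$\sum_i\omega_i\varphi_{i-1}=\frac{\varphi_0}{n_k}+\Big(1-\frac1{n_k}\Big)\sum_i\omega_i\varphi_i.$$

Apply this to $\varphi_i=d_i$ and to $\varphi_i=\mathbb ED_k(x,w^{(i)})\ge0$, and use $1-1/n_k\ge1/2$. ■

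*Theorem 2 (Achievability):* Let Assumption 1 hold, and let the schedule be admissible. Suppose that, given the past, the error $\varepsilon=g-\nabla F(x_r)$ has mean zero and $\mathbb E\|\varepsilon\|^2\le\sigma_g^2$. With $\bar n=\sum_kp_kn_k$,

$$\mathbb EF(x_T)-F^*\le\frac{9(F(x_0)-F^*)+72L\Lambda\|x_0-w^*\|^2}{(T+3)^2}+T\eta\bar n\sigma_g^2.\tag{10}$$

*Proof:* By Lemma 3,

$$F(\bar w)+\langle\varepsilon,\bar w-x\rangle\le\sum_kp_k\Big[G_k(w_k)+\frac29D_k(x,w_k)\Big]+18LV.$$

We also have

$$\sum_kp_kU_k=(1-\tau)F(x)+\tau F^*+\langle\varepsilon,u-x\rangle,\qquad\sum_k\frac{p_k}{n_k}\|w_k-u\|^2=\Lambda\|\tilde w-u\|^2+V.$$

When Lemma 4 is inserted, $V$ cancels:

$$\mathbb EF(\bar w)\le(1-\tau)F(x)+\tau F^*+18L\Lambda\big(\|y-u\|^2-\mathbb E\|\tilde w-u\|^2\big)-\mathbb E\langle\varepsilon,\bar w-u\rangle.$$

Let $\bar w^0$ be the average obtained from the same samples and counts $E_k$, but with $\varepsilon$ replaced by $0$. It is independent of $\varepsilon$. Each map $w\mapsto w-\eta\nabla f(w,\xi)$ is nonexpansive, so $\|\bar w-\bar w^0\|\le\eta\|\varepsilon\|\sum_kp_kE_k$. Therefore

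$$-\mathbb E\langle\varepsilon,\bar w-u\rangle=-\mathbb E\langle\varepsilon,\bar w-\bar w^0\rangle\le\eta\bar n\sigma_g^2.$$

Next, $y-u=\tau_r(z_r-w^*)$ and $\tilde w-u=\tau_r(z_{r+1}-w^*)$. With $\Delta_r=\mathbb EF(x_r)-F^*$, we obtain

$$\Delta_{r+1}\le(1-\tau_r)\Delta_r+18L\Lambda\tau_r^2\,\mathbb E\big[\|z_r-w^*\|^2-\|z_{r+1}-w^*\|^2\big]+\eta\bar n\sigma_g^2.$$

Multiply by $(r+4)^2$, use $(r+4)^2(1-\tau_r)\le(r+3)^2$, and sum over $r$. ■

*Corollary 1:* Let $\sigma_g=0$, and restart FedCap every $T=\lceil3+24\sqrt{\kappa\Lambda}\rceil$ iterations. Each run divides the expected error by at least $4$.

1. With the schedule of Section IV-C, a run takes at most $8+34\sqrt{\kappa\lambda}$ rounds.
2. Consider arbitrary client distributions with weights $p_k$. Let $\rho>0$ be the maximal correlation between the client index and the sample. With $n_k=4/\rho^2$, a run takes at most $8+24\rho\sqrt\kappa$ rounds, and no class labels are needed.

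*Proof:* By strong convexity, (10) contracts the error by the factor $(9+144\kappa\Lambda)/(T+3)^2\le1/4$. Part 1 follows from Lemma 2.

For part 2, treat each sample as its own class, with $a_{\xi k}=\Pr(k\mid\xi)$. Then $Q_k$ is the client's own distribution. The proofs above hold with expectations in place of sums over $j$. By (4), the schedule is admissible, with $\Lambda=\rho^2/4$. ■

*Remark 1:* Applying the definition of $\rho$ to $\nabla f(w,\xi)-\nabla f(v,\xi)$ shows that the second-order dissimilarity of [6] satisfies $\delta\le\rho L$. Section VIII-A shows that this order is attained. The guarantee $\sqrt{\delta/\mu}$ then reads $\sqrt{\rho\kappa}$, and Corollary 1 improves it to $\rho\sqrt\kappa$.

## VII. Converse Analysis

The hard losses encode a path in a tree. Each step of the path is an address with $K$ coordinates, and client $k$ never sees coordinate $k$. We need the minimizer to follow this path for about $\sqrt{\kappa\lambda/\log K}$ steps, although a client may hold nearly all classes. The dual solution (5) makes this possible.

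### A. From the Dual Solution to a Mask

*Definition 3 (Mask):* A mask of energy $\Gamma$ consists of a random set $Z\subseteq[K]$, real random variables $\gamma_j$, and numbers $b_j\ge0$, such that

$$\sum_j\pi_j\gamma_j=0,\qquad\sum_j\pi_jb_j=1,\qquad\sum_j\pi_j\mathbb E\gamma_j^2\le\Gamma,$$

$$\mathbb E\big[\gamma_j\mathbf 1\{Z\cap I\ne\emptyset\}\big]\ge b_j\quad\text{for every nonempty }I\subseteq H_j.\tag{11}$$

By (11), $b_j^2\le\mathbb E\gamma_j^2$, so $\Gamma\ge1$. Replacing $\gamma_j$ by $\mathbb E[\gamma_j\mid Z]$, we may assume that $\gamma_j\in L^2(\nu)$, where $\nu$ is the law of $Z$.

*Lemma 5:* Every pattern with $\lambda>0$ has a mask of energy $128\ln(4K)/\lambda$.

*Proof:* Take optimal $u_k$ and $o$ in (5). Let $o+r_j$ be the projection of $o$ onto $\mathrm{conv}\{u_k:k\in H_j\}$. Then $\sum_j\pi_j\|r_j\|^2=\lambda$, and optimality of $o$ gives $\sum_j\pi_jr_j=0$. In particular, $o$ lies in the convex hull of the $u_k$, so $v_k=u_k-o$ has norm at most $2$. The projection inequality reads

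$$\langle r_j,v_k\rangle\ge\|r_j\|^2\qquad(k\in H_j).\tag{12}$$

Let $\Theta=\sqrt{8\ln(4K)}$. Draw a standard Gaussian vector $g$ and an independent $\theta$ uniform on $[0,\Theta]$. Set

$$Z=\{k:\langle g,v_k\rangle>\theta\},\qquad\gamma_j=\frac{4\Theta}\lambda\langle g,r_j\rangle,\qquad b_j=\frac{\|r_j\|^2}\lambda.$$

The energy is $16\Theta^2/\lambda$, and only (11) remains to be checked. We may assume $r_j\ne0$.

Let $h(g)=\max_{k\in I}\langle g,v_k\rangle$. Given $g$, the probability that $Z$ meets $I$ is

$$\chi(g)=\min\{\max\{h(g),0\},\Theta\}/\Theta.$$

This function is Lipschitz. Almost everywhere, its gradient is $v_k/\Theta$ for some $k\in I$ if $0<h<\Theta$, and is zero otherwise. Gaussian integration by parts and (12) give

$$\mathbb E[\langle g,r_j\rangle\chi(g)]=\mathbb E\langle r_j,\nabla\chi(g)\rangle\ge\frac{\|r_j\|^2}\Theta\Pr(0<h<\Theta).$$

By (12), $v_k\ne0$ for $k\in I$, so $\Pr(h>0)\ge1/2$. Also $\Pr(h\ge\Theta)\le Ke^{-\Theta^2/8}=1/4$. This proves (11). ■

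### B. An Ideal Chain

Fix a mask. For $I\subseteq H_j$, including $I=\emptyset$, define

$$\phi_I=\big(1,\ \mathbf 1\{Z\cap I=\emptyset\},\ \mathbf 1\{I=\emptyset\}\big)\in\mathbb R\times L^2(\nu)\times\mathbb R.$$

This vector will describe an address that is wrong exactly in the coordinates $I$. Let $\mathcal K_j$ be the convex cone generated by these vectors, and put

$$\Phi(\alpha,\psi,\alpha')=\sum_j\pi_j\,\mathrm{dist}^2\big((\alpha,\psi,\alpha'),\mathcal K_j\big).$$

The function $\sqrt\Phi$ is convex and positively homogeneous, and $\Phi(1,\mathbf 1,1)=0$.

Let $\ell=2R+1$. For $X=(\alpha_0,\psi_0,\alpha_1,\dots,\psi_{\ell-1},\alpha_\ell)$, write $X_{[t]}=(\alpha_t,\psi_t,\alpha_{t+1})$ and define

$$\hat F(X)=\frac L6\sum_{t<\ell}\Phi(X_{[t]})+\frac\mu2\|X-(1,0,\dots,0)\|^2.$$

*Lemma 6:* Let $\kappa\ge288\Gamma$ and $q=1-\sqrt{72\Gamma/\kappa}$. Let $X^*$ minimize $\hat F$, with entries $\alpha_t,\psi_t$. Put $\hat\Delta=\hat F(0)-\hat F(X^*)$ and $h^2=\sum_{t>R}\alpha_t^2$. Then

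$$\mu h^2\ge\frac{q^{2R+2}}7\hat\Delta,\qquad\hat\Delta\ge\frac\mu{8R+6}.$$

*Proof:* We first bound a single link. By (11), the linear functional

$$(\alpha,\psi,\alpha')\mapsto b_j(\alpha-\alpha')-\mathbb E[\gamma_j(\alpha-\psi)]$$

is nonpositive on $\mathcal K_j$. Its squared norm is $(b_j-\mathbb E\gamma_j)^2+\mathbb E\gamma_j^2+b_j^2\le6\mathbb E\gamma_j^2$. The $\pi$-average of these functionals is $\alpha-\alpha'$. Moreover, $\|\psi\|-\alpha$ is $\sqrt2$-Lipschitz and nonpositive on every $\mathcal K_j$. By the Cauchy–Schwarz inequality,

$$\alpha-\alpha'\le\sqrt{6\Gamma\Phi},\qquad\|\psi\|\le\alpha+\sqrt{2\Phi}.\tag{13}$$

The cones lie in the nonnegative orthant. Taking positive parts therefore cannot increase $\hat F$, and so $X^*\ge0$.

Put $\epsilon=3/\kappa$. Let $W_m$ be the minimum of

$$\sum_{t<m}\big[\Phi(X_{[t]})+\epsilon(\|\psi_t\|^2+\alpha_{t+1}^2)\big]$$

over nonnegative chains with $\alpha_0=1$. Then $W_m\le W_{m+1}$, and by homogeneity

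$$W_{m+1}=\min_{\psi,\alpha'\ge0}\big\{\Phi(1,\psi,\alpha')+\epsilon(\|\psi\|^2+\alpha'^2)+W_m\alpha'^2\big\}.$$

Let $\Phi_*$ be the first term at the minimizer. Evaluate the objective at the midpoint between the minimizer and $(\mathbf 1,1)$. Convexity of $\sqrt\Phi$ and of the other terms gives

$$W_{m+1}\le\tfrac14\Phi_*+\tfrac12(W_{m+1}-\Phi_*)+\tfrac12(2\epsilon+W_m).$$

Hence $\Phi_*\le4\epsilon$.

Every tail of $X^*$ solves a rescaled problem of this form. Using (13) and $\epsilon\le1/96$, we obtain for all $t<\ell$

$$\Phi(X^*_{[t]})\le4\epsilon\alpha_t^2,\qquad\alpha_{t+1}\ge q\alpha_t,\qquad\|\psi_t\|^2\le2\alpha_t^2.\tag{14}$$

For $c\ge0$, the function $c\mapsto\hat F(cX^*)$ is quadratic and minimal at $c=1$. So $\hat\Delta$ equals its leading coefficient:

$$\hat\Delta=\frac L6\sum_t\Phi(X^*_{[t]})+\frac\mu2\|X^*\|^2\le\frac{7\mu}2\sum_t\alpha_t^2.$$

By (14), $\sum_{t\le R}\alpha_t^2\le q^{-2R-2}h^2$. This proves the first claim.

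For the second, set every entry of $X$ equal to $1/(2\ell+1)$. All terms $\Phi$ vanish, and $\hat F(0)-\hat F(X)=\mu/(4\ell+2)$. ■

### C. A Hidden Path

Consider the tree in which each internal node $v$ has a child $vs$ for every address $s\in[N]^K$. An input assigns a pointer $\sigma(v)\in[N]^K$ to each internal node. It defines a path from the root $v_0$ by $v_{t+1}=v_t\sigma(v_t)$. Client $k$ sees every coordinate of every pointer except the $k$-th.

*Lemma 7:* For all $K$ and $R$ there is a constant $A$ with the following property. If $B\ge2$ and $N\ge B^A$, then no $R$-round protocol with $B$-bit messages outputs $v_{R+1}$ with probability at least $2/3$ on every input.

*Proof:* Let $J_0=1$ and $J_r=(6KBJ_{r-1})^K$, and suppose that $N\ge64KJ_R^2$. We prove the following claim by induction on $r\le R$.

*Take $m\ge1$ trees of depth $r+1$ with independent uniform pointers. Take $m$ deterministic $r$-round protocols, each with all the trees as input, where protocol $i$ must output the end of the path in tree $i$. Then all of them succeed with probability at most $2^{-m/J_r}$.*

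Additional independent inputs do not affect the claim, since we can condition on them. For $r=0$ the outputs are constants, and the probability is at most $N^{-Km}$.

Let $r\ge1$ and $n=6KBJ_{r-1}$, and let $\beta$ be the probability that all protocols succeed. Let $Y_k\in[N]^m$ list the $k$-th coordinates of the $m$ root pointers, and let $\omega$ denote all other pointers.

Draw $n$ independent copies $Y_k^1,\dots,Y_k^n$ of each $Y_k$. Let $\mathcal E$ be the event that all protocols succeed on $(Y_1^{c_1},\dots,Y_K^{c_K},\omega)$ for every $c\in[n]^K$. Replacing one variable by $n$ copies raises a conditional success probability to the power $n$. Thus $K$ applications of Jensen's inequality give

$$\Pr(\mathcal E)\ge\beta^{n^K}.\tag{15}$$

Call tree $i$ *clean* if, for each $k$, the $i$-th entries of $Y_k^1,\dots,Y_k^n$ are distinct. The trees fail to be clean independently, each with probability at most $Kn^2/N\le1/64$. So the probability that fewer than $m/2$ trees are clean is at most $2^m64^{-m/2}=4^{-m}$.

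Fix copies for which at least $m/2$ trees are clean. The first message of client $k$ in protocol $i$ does not depend on $c_k$. Hence the first messages, over all $i$, $k$ and $c$, form a table of $mKBn^{K-1}$ bits. This table is a function of $\omega$.

Fix a candidate value of the table. For each clean $i$ and each $c$, define an $(r-1)$-round protocol as follows. Hard-wire the root pointers given by $c$, read the first round from the candidate table, and continue with protocol $i$. Its target is the subtree of tree $i$ selected by $c$. By cleanness, these targets are distinct, and there are at least $mn^K/2$ of them.

If $\mathcal E$ holds and the candidate is the true table, all these protocols succeed. By induction and a union bound over tables, the conditional probability of $\mathcal E$ is at most

$$2^{mKBn^{K-1}}\,2^{-mn^K/(2J_{r-1})}=2^{-2mKBn^{K-1}}\le4^{-m}.$$

With (15), this gives $\beta^{J_r}\le2\cdot4^{-m}\le2^{-m}$, which proves the claim.

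For $m=1$, the claim shows that every protocol fails on a uniform input with probability at least $1-2^{-1/J_R}\ge1/(2J_R)$. By averaging, this also holds for randomized protocols. For fixed $K$ and $R$, the number $J_R$ is polynomial in the message length.

Now suppose that a protocol succeeds with probability at least $2/3$ on every input. Run $c_0B$ independent copies in parallel and take the majority. The message length becomes $c_0B^2$, and by Hoeffding's inequality the failure probability is at most $e^{-c_0B/18}$. For $c_0=c_0(K,R)$ large enough, this contradicts the bound above for message length $c_0B^2$. That bound requires only that $N$ exceed a polynomial in $B$. ■

### D. The Hard Losses

*Theorem 3 (Converse):* Suppose that the pattern has a mask of energy $\Gamma$, and that $\kappa\ge288\Gamma$. For every $R$ there are $c>0$ and $d_0$, depending also on $\kappa$, the pattern and the mask, such that the following holds for all $d\ge d_0$.

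For every randomized $R$-round protocol with messages of at most $e^{cd}$ bits, there are $L$-smooth, $\mu$-strongly convex losses $f_j$ with $\|\nabla f_j(0)\|=\mu$ for which

$$\mathbb EF(\hat w)-F^*\ge10^{-3}\exp\Big(-24(R+1)\sqrt{\Gamma/\kappa}\Big)\big(F(0)-F^*\big).$$

Moreover, $F(0)-F^*\ge\mu/(12R+9)$.

*Proof:* Let $\delta\in(0,1/4]$ be chosen below, put $\zeta=2\sqrt\delta$, and take $N=\lceil\max\{B^A,1+1/\delta\}\rceil$. We use the tree of depth $\ell=2R+1$. The pointers at depths greater than $R$ are fixed and public.

*1) Construction:* Split $\mathbb R^d$ into orthogonal blocks. There is one block for each $t\le\ell$, and one for each pair $(t,Z)$ with $t<\ell$ and $\nu(Z)>0$.

In block $t$, choose a unit vector $e_v$ for each node $v$ of depth $t$. In block $(t,Z)$, choose a unit vector $e_{Z,v,s_Z}$ for each such $v$ and each $s_Z\in[N]^Z$. We require distinct vectors of a block to have inner product at most $\delta$ in absolute value.

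A block contains at most $N^{K\ell}$ vectors. Random sign vectors therefore meet the requirement in dimension $O(\delta^{-2}K\ell\ln N)$. So the construction fits in $\mathbb R^d$ when $d\ge d_0$ and $B\le e^{cd}$.

Let $w_{[t]}$ be the component of $w$ in the blocks $t$, $(t,\cdot)$ and $t+1$. Define

$$\phi(v,s)=e_v+\sum_Z\sqrt{\nu(Z)}\,e_{Z,v,s_Z}+e_{vs},$$

$$\mathcal Q_{j,t}=\mathrm{conv}\Big(\{0\}\cup\{\phi(v,s):\ \mathrm{depth}(v)=t,\ \ s_k=\sigma_k(v)\text{ for all }k\notin H_j\}\Big),$$

$$f_j(w)=\frac L6\sum_{t<\ell}\mathrm{dist}^2(w_{[t]},\mathcal Q_{j,t})+\frac\mu2\|w-e_{v_0}\|^2.$$

Each block occurs in at most two terms of the sum. Hence $f_j$ is $\mu$-strongly convex and $(2L/3+\mu)$-smooth, and $2L/3+\mu\le L$. Also $\nabla f_j(0)=-\mu e_{v_0}$. We let $P_j$ be the point mass at a description of $f_j$.

The loss $f_j$ depends only on the pointer coordinates outside $H_j$. Thus client $k$ can construct all of its losses without seeing coordinate $k$.

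*2) Comparison With the Ideal Chain:* The true path defines the linear isometry

$$\iota X=\sum_t\alpha_te_{v_t}+\sum_{t,Z}\sqrt{\nu(Z)}\,\psi_t(Z)\,e_{Z,v_t,\sigma(v_t)_Z}.$$

We use the same symbol for its restriction to one link, and write $\iota^*$ for the adjoint. Two facts relate $\mathcal Q_{j,t}$ to $\mathcal K_j$.

(a) *Every point of $\iota^*\mathcal Q_{j,t}$ is within $\zeta$ of $\mathcal K_j$.* It suffices to check the generators. If $v\ne v_t$, then $\iota^*\phi(v,s)$ is within $\sqrt3\delta\le\zeta$ of $0$. If $v=v_t$, it is within $\sqrt3\delta$ of $\phi_I$, where $I=\{k:s_k\ne\sigma_k(v_t)\}\subseteq H_j$.

(b) *If $Y\in\mathcal K_j$ and $\|Y\|\le1$, then $\iota Y$ is within $\zeta$ of $\mathcal Q_{j,t}$.* For $I\subseteq H_j$, average $\phi(v_t,s)$ over all $s$ that differ from $\sigma(v_t)$ exactly on $I$. In each block, the result either agrees with $\iota\phi_I$ or is a multiple of an average of at least $N-1$ distinct unit vectors. In the second case $\iota\phi_I$ vanishes in that block, and the average has squared norm at most $\delta+1/(N-1)\le2\delta$. The squared multipliers of these blocks sum to at most $2$, so the result is within $\zeta$ of $\iota\phi_I$. Finally, the coefficients of $Y$ in the generators sum to its first coordinate, which is at most $1$.

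Both $w^*$ and $X^*$ are proximal points of unit vectors for convex functions minimized at $0$. So they have norm at most $1$. The relevant distances are also at most $1$, because all the sets contain $0$. Applying (b) to the projections of $X^*_{[t]}$ onto the cones,

$$F^*\le F(\iota X^*)\le\hat F(X^*)+L\ell\zeta/2.$$

Put $X=\iota^*w^*$. By (a) and the strong convexity of $\hat F$,

$$F^*\ge\hat F(X)+\frac\mu2\|w^*-\iota X\|^2-\frac{L\ell\zeta}3\ge\hat F(X^*)+\frac\mu2\|w^*-\iota X^*\|^2-\frac{L\ell\zeta}3.$$

Note that $F(0)=\hat F(0)$, and that $h,\hat\Delta>0$ do not depend on $\delta$, $N$ or $\sigma$. We can therefore choose $\delta$ so small that, for every $\sigma$,

$$\|w^*-\iota X^*\|<h/4,\qquad|F(0)-F^*-\hat\Delta|\le\hat\Delta/3.\tag{16}$$

*3) Decoding:* The point $\iota X^*$ depends only on the leaf $v_\ell$, so the server can compute it for every candidate leaf. If two leaves have different ancestors at depth $R+1$, their points are at squared distance at least $(2-2\delta)h^2\ge h^2$. By (16), whenever $\|\hat w-w^*\|\le h/4$, the candidate nearest to $\hat w$ reveals $v_{R+1}$.

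Suppose that $\mathbb EF(\hat w)-F^*\le\mu h^2/96$ for every $\sigma$. Strong convexity and Markov's inequality then give $\|\hat w-w^*\|\le h/4$ with probability at least $2/3$. This contradicts Lemma 7. Hence, by Lemma 6 and (16), some $\sigma$ satisfies

$$\mathbb EF(\hat w)-F^*>\frac{\mu h^2}{96}\ge\frac{q^{2R+2}}{896}\big(F(0)-F^*\big).$$

Since $1-x\ge4^{-x}$ on $[0,1/2]$, we have $q^2\ge e^{-24\sqrt{\Gamma/\kappa}}$. The bound on $F(0)-F^*$ also follows from Lemma 6 and (16). ■

*Remark 2:* The proof of (10) does not use strong convexity. Conversely, take $\kappa=288\Gamma(R+1)^2$ in Theorem 3, and use $F(0)-F^*\ge\mu\|w^*\|^2/2$. With Lemma 5, this gives an error of $\Omega(\lambda L\|w^*\|^2/(R^2\log K))$. Thus the term $L\Lambda\|x_0-w^*\|^2/T^2$ in (10) is optimal for smooth convex losses, up to a factor $O(\log K)$.

### E. Proof of Theorem 1

Theorem 3 shows that every mask of energy $\Gamma$ gives

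$$\mathcal C\le24\sqrt{\Gamma/\kappa}\qquad\text{whenever }\kappa\ge288\Gamma.\tag{17}$$

Together with Lemma 5, this is the upper bound on $\mathcal C$.

For the lower bound, Corollary 1 gives the rate

$$\frac{\ln4}{8+34\sqrt{\kappa\lambda}}\ge\frac1{6+25\sqrt{\kappa\lambda}}$$

with real-valued messages. It remains to round these messages.

Fix $R$, draw the counts $E_k$ from the shared randomness, and output $0$ if any count exceeds a threshold. Since $F(0)-F^*\le\mu/2$, the added error vanishes as the threshold grows. Otherwise, FedCap performs a bounded number of linear operations and evaluations of $L$-Lipschitz maps, and sample gradients enter only through differences. All transmitted vectors then lie in a ball, and the output is Lipschitz in the rounding errors. Neither the radius nor the Lipschitz constant depends on $d$. Rounding to any fixed precision in this ball takes $O(d)$ bits, which is less than $B(d)$ for large $d$. ■

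## VIII. Detailed Analysis of the Noise Level

### A. Label Skew

The Label 2 partition used in [1] gives each client two classes. We consider its generalization to $s$ classes.

*Corollary 2:* Suppose that there are $M$ equally weighted classes, each client holds $s\le M/2$ of them, and $\kappa\ge8640s$.

1. For every such pattern, $\mathcal C\le132\sqrt{s/\kappa}$, regardless of $K$.
2. Suppose that all classes have equally many holders, and all pairs of classes have equally many common holders. Then $\mathcal C=\Theta(\sqrt{s/\kappa})$.
3. Suppose that the classes split into two equal halves, and no client holds classes from both. Then $\mathcal C=\Theta(1/\sqrt\kappa)$.

*Proof:* For part 1, put each class in a random set $\mathcal T$ independently with probability $\theta=1/(s+1)$. Define

$$Z=\{k:S_k\cap\mathcal T=\emptyset\},\qquad\gamma_j=\frac{2e}\theta\Big(\frac{|\mathcal T|}M-\mathbf 1\{j\in\mathcal T\}\Big),\qquad b_j=1.$$

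If $Z$ meets $I\subseteq H_j$, then $j\notin\mathcal T$. So for any $k\in I$, the left side of (11) is at least

$$\frac{2e}\theta\,\mathbb E\Big[\frac{|\mathcal T|}M\mathbf 1\{k\in Z\}\Big]=2e\Big(1-\frac sM\Big)(1-\theta)^s\ge1.$$

The $\gamma_j$ sum to zero, and $\mathbb E\gamma_j^2\le4e^2(1-\theta)/\theta\le30s$. Now apply (17).

For part 2, draw a uniform client and then a uniform class of that client. For every mean-zero function $\varphi$ of the class,

$$\mathbb E\big(\mathbb E[\varphi\mid k]\big)^2=\frac1{s^2}\Big(s-\frac{s(s-1)}{M-1}\Big)\mathbb E\varphi^2=\frac{M-s}{s(M-1)}\mathbb E\varphi^2.\tag{18}$$

Hence $\lambda\le\rho^2\le1/s$, and Theorem 1 matches part 1.

For part 3, let $Z$ be one of the two groups of clients, chosen uniformly. Set $\gamma_j=2$ if this group holds $j$, and $\gamma_j=-2$ otherwise. With $b_j=1$, this is a mask of energy $4$. Apply (17), and Theorem 1 with $\lambda\le1$. ■

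In part 2 with $M$ even, give half of the classes the Hessian $\mathrm{diag}(L,\mu)$ and the others $\mathrm{diag}(\mu,\mu)$. By (18), the second-order dissimilarity is $\rho(L-\mu)/2=\Theta(L/\sqrt s)$. Similarity-based guarantees thus give $\sqrt\kappa\,s^{-1/4}$ rounds per nat for this pattern, while the optimal order is $\sqrt\kappa\,s^{-1/2}$.

### B. Divergences Do Not Determine the Capacity

Tan et al. [1] suggest that slow convergence may be explained by the average KL divergence between the local and global gradient distributions. When a gradient identifies its class, this is the average KL divergence between label distributions.

Let the classes be the points of $\mathbb F_2^m$, so that $M=2^m$, and take $K=2(M-1)$ clients. In one federation, the clients hold the $K$ affine hyperplanes. In another, half of the clients hold one hyperplane and the rest hold its complement.

In both federations, every client is uniform on half of the classes, and its KL divergence from the global distribution is $\ln2$. Nevertheless, by Corollary 2, the capacities are $\Theta(\sqrt{K/\kappa})$ and $\Theta(1/\sqrt\kappa)$ for large $\kappa$. The difference lies entirely in how the clients overlap with one another.

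### C. Heterogeneous Local Updates and Contributions

Let client 2 hold only a rare class of weight $\beta\le1/2$, and let client 1 hold all the others. The allocation is forced, and

$$\Sigma=\beta(1-\beta)\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad\lambda_1=\lambda_2=2\beta(1-\beta).$$

Equation (7) gives $n_1=1/\beta$ and $n_2=2$. For large $\kappa\beta$, this schedule attains the capacity $\Theta(1/\sqrt{\kappa\beta})$ up to a constant. An identical schedule satisfies (6) only if $n\le4$, which forces $\Lambda\ge1/4$. Among admissible schedules, client-specific local updates therefore improve the guarantee by an unbounded factor, in line with the thesis of [1].

Theorem 1 also assigns an operational value to any group of clients that covers all classes. For large $\kappa$, the group's capacity is proportional to $\lambda^{-1/2}$ for its own pattern, up to the factor $O(\sqrt{\log K})$. This value never decreases when a client joins, since the new client can be given weight zero. It is unchanged by deleting a client $k$ with $S_k\subseteq S_{k'}$ for some $k'\ne k$, as is seen by taking $u_k=u_{k'}$ in (5). Thus a client close to the global distribution may save no rounds, while a client with one rare class may be indispensable.

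## IX. Conclusion

We defined the channel capacity of a federation and showed that one SDP determines it for every data pattern, up to a factor $O(\sqrt{\log K})$, once $\kappa\lambda\gtrsim\log K$. The primal solution specifies the local updates that approach the capacity. The dual solution produces losses on which no protocol does substantially better.

Several limitations remain. We do not know whether the factor $\sqrt{\log K}$ can be removed in general. The converse uses non-quadratic losses and a dimension exponential in $R$ and $K$, so faster methods may exist for quadratics or in moderate dimension. Finally, the model lets clients draw fresh samples from the classes that they hold. The capacity with finite local datasets remains open.
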